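\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\DKL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\bccpl}{\mathrm{Cpl}_{\mathrm{bc}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The loss of Gaussian couplings in entropic adapted transport}
\author{Claude}
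\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Acciaio, Hou and Pammer showed that the entropic adapted Wasserstein distance
between non-degenerate Gaussian processes is attained by a Gaussian coupling
when the cost is the squared Euclidean norm. We determine the worst-case loss
of Gaussian couplings for other norms, up to constants that depend only on the
state dimension and on the power of the norm. With $T$ time steps, the largest
loss over all norms is a factor of order $\sqrt{\log T}$. It occurs for
real-valued processes and the supremum norm, where a feedback coupling beats
every Gaussian one. For costs that measure a linear image of the path in a
Banach space $E$, the largest loss over all horizons is comparable to the
largest ratio of a Gaussian sum to the corresponding Rademacher sum in $E$.
It is therefore finite exactly when $E$ has finite cotype. The constants do not
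depend on the regularization parameter.
\end{abstract}

\section{Introduction}

Adapted Wasserstein distances compare laws of stochastic processes through
couplings that respect the flow of information. They control the sensitivity of
multistage optimization problems \cite{PP14,BBBE20}, and the appropriate norm on
paths depends on the problem. Running costs lead to $\sum_t|x_t|$, while
functionals of the running maximum lead to $\max_t|x_t|$.

Let $\mu,\nu$ be laws on $\R^{dT}$, the space of $d$-dimensional paths with $T$
steps. Given a Banach space $E\neq\{0\}$, a linear map
$\Lambda\colon\R^{dT}\to E$, a power $p\in[1,\infty)$ and $\lambda\ge0$, set
\begin{equation}\label{eq:AW}
 \AW^\Lambda_{p,\lambda}(\mu,\nu)\coloneqq
 \inf_{\pi\in\bccpl(\mu,\nu)}
 \Big(\int\|\Lambda(x-y)\|^p\,d\pi+\lambda\DKL(\pi|\mu\otimes\nu)\Big)^{1/p}.
\end{equation}
Here $\bccpl$ stands for bi-causal couplings (Definition~\ref{def:bc}) and
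$\DKL$ for relative entropy. A norm on paths corresponds to $E=\R^{dT}$ and
$\Lambda=I$. For Gaussian $\mu,\nu$, let $\G^\Lambda_{p,\lambda}(\mu,\nu)$ be
the same infimum over \emph{jointly Gaussian} bi-causal couplings. The
\emph{loss} $\Gamma_{p,\lambda}(\Lambda)$ is the least constant such that
\[
 \G^\Lambda_{p,\lambda}(\mu,\nu)\le
 \Gamma_{p,\lambda}(\Lambda)\,\AW^\Lambda_{p,\lambda}(\mu,\nu)
 \quad\text{for all non-degenerate Gaussians $\mu,\nu$ on $\R^{dT}$.}
\]

Acciaio--Hou--Pammer \cite[Theorem~2.3]{AHP24} proved that the loss equals $1$
for the Euclidean norm and $p=2$, for all $d$, $T$ and $\lambda$. The case
$d=1$, $\lambda=0$ is due to Gunasingam--Wong \cite{GW24}. This fact reduces
\eqref{eq:AW} to a matrix problem and underlies the closed form in
\cite{AHP24}. We ask how far it extends. The answers are
Theorems~\ref{thm:horizon} and~\ref{thm:space}. We first state them for
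real-valued processes and $p=2$, where the constants $c,C>0$ are absolute.

\begin{theorem}\label{thm:intro1}
Let $d=1$, $T\ge1$ and $\lambda\ge0$. Every norm on $\R^T$ satisfies
$\Gamma_{2,\lambda}\le C\sqrt{\log(2T)}$. The supremum norm satisfies
$\Gamma_{2,\lambda}\ge c\sqrt{\log(2T)}$.
\end{theorem}

The second result identifies the property of the norm that causes the loss.
With independent standard Gaussians $g_i$ and independent fair signs $\eps_i$,
define
\[
 R(E)\coloneqq\sup_{n\ge1}\ \sup_{v_1,\dots,v_n\in E\setminus\{0\}}
 \frac{(\E\|\sum_ig_iv_i\|^2)^{1/2}}{(\E\|\sum_i\eps_iv_i\|^2)^{1/2}}
 \in[1,\infty].
\]

\begin{theorem}\label{thm:intro2}
Let $d=1$ and $\lambda\ge0$. For every Banach space $E\ne\{0\}$,
\[
 c\,R(E)\le\sup_{T\ge1}\ \sup_{\Lambda\colon\R^T\to E}
 \Gamma_{2,\lambda}(\Lambda)\le C\,R(E).
\]
\end{theorem}

We now relate these statements to earlier work.

\medskip
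\noindent$\diamond$ \emph{Euclidean vs non-Euclidean cost.}
The squared Euclidean cost depends only on the first two moments of a coupling.
The non-Gaussian optimizers found in \cite[Section~4]{AHP24} therefore tie with
Gaussian ones. For the supremum norm, Gaussian couplings are not even optimal up
to a constant. By a theorem of Maurey--Pisier \cite{MP76} (see also
\cite[Chapter~9]{LT91}), $R(E)<\infty$ if and only if $E$ has finite cotype,
that is, $E$ does not contain the spaces $\ell_\infty^n$ with uniformly bounded
distortion. In this sense the supremum norm is the only obstruction. For
instance, for fixed $d$ the cost $\sum_t|x_t-y_t|$ has a loss bounded
independently of $T$, and the Euclidean formula has an approximate analogue;
see Section~\ref{sec:monge}.

\medskip
\noindent$\diamond$ \emph{Gaussian vs feedback couplings.}
A Gaussian bi-causal coupling fixes the correlations of the innovations in
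advance. In our example, the synchronous and the reflected coupling of one
innovation send the error to two different future times. The feedback coupling
picks the time at which the accumulated error is smaller. This is the
two-choice rule of Azar--Broder--Karlin--Upfal \cite{ABKU99}, applied to
Gaussian increments. We analyze it with a barrier function of
Batson--Spielman--Srivastava type \cite{BSS12}; Pesenti--Vladu \cite{PV23} use
the same regularized maximum in discrepancy theory.

\medskip
\noindent$\diamond$ \emph{Linearization vs independent copies.}
The usual way to pass from a random vector to a Gaussian one is to take its
linear part. By Pisier's inequality \cite{Pis80} this costs a factor
logarithmic in the dimension, which is sharp by Bourgain \cite{Bou84}, and the
cost is unbounded in $\ell_1$. So that route does not give our upper bounds.
Instead, we add independent copies of the coupling until, at each step, their
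conditional spread is large with high probability. Averaging conditional
covariances over copies is an idea used by Eldan--Mikulincer--Zhai \cite{EMZ20}
for the central limit theorem. The few remaining steps are filled with
independent noise, whose effect we control through $R(E)$.

\medskip
\noindent$\diamond$ \emph{Regularized vs unregularized problem.}
Theorem~\ref{thm:replace} replaces any bi-causal coupling of two non-degenerate
Gaussians by a single Gaussian one. The replacement works for all norms at once
and has at most $2d$ times the relative entropy, so the upper bounds are uniform
in $\lambda$. For the lower bounds with $\lambda>0$, we dilate the marginals
until the entropy term is negligible.

\medskip
Our results concern the dependence on the horizon and on the norm for fixed $d$
and $p$. The upper bounds carry a factor $d^6$, which we do not claim to be
optimal. The lower bounds are worst-case statements and use ill-conditioned
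covariances. In Theorem~\ref{thm:intro2}, the map $\Lambda$ need not be
injective.

The Gaussian theory has been extended to degenerate and filtered processes
\cite{ABGHP26,GW26}, to barycenters \cite{GMWW26} and to continuous time
\cite{JL25}. These Gaussian results concern Hilbertian costs. We know of no
earlier estimate of the growth of the loss with the horizon for other norms.

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm and $\gamma_d=\mathcal N(0,I_d)$. The
operator, Frobenius and nuclear norms are $\|\cdot\|_\op$, $\|\cdot\|_\Fr$ and
$\|\cdot\|_*$, and $\le$ between symmetric matrices is the semidefinite order.
For a random vector $W$ in a normed space, $\|W\|_{L^p}=(\E\|W\|^p)^{1/p}$. The
convex order $W\preceq W'$ means that $\E f(W)\le\E f(W')$ for all convex
Lipschitz $f$. It is preserved by sums of independent vectors. The positive
constants $c,C$ are absolute, $c_p,C_p$ depend only on $p$, and all of them may
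change from line to line.

We use the following standard facts; see \cite[Chapters~3--4]{LT91}. If $W$ is a
centered Gaussian vector or a Rademacher sum in a normed space, then
\begin{equation}\label{eq:kahane}
 \|W\|_{L^p}\le C\sqrt p\,\|W\|_{L^1}.
\end{equation}
In the Gaussian case the Poincar\'e inequality gives
$\|W\|_{L^2}\le2\|W\|_{L^1}$. The contraction principle states that
$\|\sum_is_i\eps_iv_i\|_{L^p}\le\max_i|s_i|\,\|\sum_i\eps_iv_i\|_{L^p}$ for real
$s_i$. Centered Gaussians with ordered covariances are in convex order. By
John's theorem, every norm in dimension $k$ is within a factor $\sqrt k$ of a
Euclidean norm.

\section{Main results}

Let $\mu=\mathcal N(a,LL^\top)$ and $\nu=\mathcal N(b,MM^\top)$ be
non-degenerate Gaussians on $\R^{dT}$ with Cholesky factors $L,M$. For
$(X,Y)$ distributed according to a coupling $\pi$, define the innovations
$Z,Z'$ by $X=a+LZ$ and $Y=b+MZ'$. They generate the same filtrations as $X$ and
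$Y$. By \cite[Proposition~5.1]{BBLZ17}, the usual definition of bi-causality
thus takes the following form.

\begin{definition}\label{def:bc}
The coupling $\pi$ is bi-causal if, for every $t\le T$, the conditional law of
$(Z_t,Z'_t)$ given $(Z_s,Z'_s)_{s<t}$ is almost surely a coupling of $\gamma_d$
with itself.
\end{definition}

By \cite[Theorem~2.2]{AHP24}, the Gaussian bi-causal couplings are parametrized
by the block diagonal contractions $P=\E[ZZ'^\top]$. We denote them by $\pi_P$.
Under $\pi_P$ the pairs $(Z_t,Z'_t)$ are independent.

Any bi-causal $\pi$ can be approximated by bi-causal couplings of finite
entropy. For $\eta\in(0,1)$, let $\pi^\eta$ be obtained by replacing $Z'$ with
$\sqrt{1-\eta^2}Z'+\eta\xi$, where $\xi\sim\gamma_{dT}$ is independent of
$(Z,Z')$. Then $\pi^\eta$ is bi-causal, and data processing gives
\begin{equation}\label{eq:smooth}
 \DKL(\pi^\eta|\mu\otimes\nu)\le dT\log(1/\eta).
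\end{equation}

\begin{theorem}[Gaussian replacement]\label{thm:replace}
Let $\mu,\nu$ be non-degenerate Gaussians on $\R^{dT}$ and
$\pi\in\bccpl(\mu,\nu)$. There is a Gaussian $\tilde\pi\in\bccpl(\mu,\nu)$ with
$\DKL(\tilde\pi|\mu\otimes\nu)\le2d\,\DKL(\pi|\mu\otimes\nu)$ such that, for
every Banach space $E\neq\{0\}$ and every linear $\Lambda\colon\R^{dT}\to E$,
\[
 \Big(\int\|\Lambda(x-y)\|^2\,d\tilde\pi\Big)^{1/2}
 \le Cd^6\min\big\{R(E),\sqrt{\log(2T)}\big\}\int\|\Lambda(x-y)\|\,d\pi .
\]
\end{theorem}

\begin{proposition}[Gain from feedback]\label{prop:feedback}
Let $\theta_1,\dots,\theta_n>0$ sum to one, let $N\ge24(\min_i\theta_i)^{-4}$ be
an integer, and let $T\ge N+n$. For a linear $\Lambda\colon\R^{dT}\to E$, let
$v_i$ be the image of the basis vector corresponding to the first coordinate at
time $N+i$. Suppose that $\omega>0$ and
\begin{equation}\label{eq:support}
 \Big\|\sum_{i=1}^n\sigma_ig_iv_i\Big\|_{L^1}\ge\omega\sum_{i=1}^n\theta_i\sigma_i
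 \quad\text{for all }\sigma\in[0,\infty)^n.
\end{equation}
Then $\Gamma_{p,\lambda}(\Lambda)\ge c_p\,\omega/\|\sum_i\eps_iv_i\|_{L^2}$ for
all $p\in[1,\infty)$ and $\lambda\ge0$.
\end{proposition}

These two results are proved in Sections~\ref{sec:proof} and~\ref{sec:examples}.
We first derive the main theorems from them.

\begin{theorem}[Loss for a given horizon]\label{thm:horizon}
Let $d,T\ge1$, $p\in[1,\infty)$ and $\lambda\ge0$.
\begin{enumerate}[label=(\roman*)]
\item Every norm on $\R^{dT}$ satisfies
$\Gamma_{p,\lambda}\le C_pd^6\sqrt{\log(2T)}$.
\item For $q\in[1,\infty]$, the norm $\|x\|_q=\|(|x_t|)_{t\le T}\|_{\ell_q}$
satisfies
\[
 c_p\sqrt{\min\{q,\log(2T)\}}\le\Gamma_{p,\lambda}
 \le C_pd^6\sqrt{\min\{q,\log(2T)\}}.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Loss for a given space]\label{thm:space}
Let $d\ge1$, $p\in[1,\infty)$, $\lambda\ge0$, and let $E\neq\{0\}$ be a Banach
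space. Then
\[
 c_pR(E)\le\sup_{T\ge1}\ \sup_{\Lambda\colon\R^{dT}\to E}
 \Gamma_{p,\lambda}(\Lambda)\le C_pd^6R(E).
\]
In particular, the supremum is finite if and only if $E$ has finite cotype.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:horizon}--\ref{thm:space}]
\emph{Upper bounds.} After separating the mean, \eqref{eq:kahane} also holds for
non-centered Gaussians. Theorem~\ref{thm:replace} bounds both terms of
\eqref{eq:AW}, and so
\[
 \Gamma_{p,\lambda}(\Lambda)\le C_pd^6\min\{R(E),\sqrt{\log(2T)}\}.
\]
It remains to recall why $R(\R^{dT},\|\cdot\|_q)\le C\sqrt q$ for $q<\infty$.
Given paths $v_i$, put $s_t=(\sum_i|v_{i,t}|^2)^{1/2}$. Applying
\eqref{eq:kahane} at each time, together with Jensen's inequality, gives
\[
 \E\Big\|\sum_ig_iv_i\Big\|_q^q\le(C\sqrt q)^q\|s\|_{\ell_q}^q,\qquad
 \E\Big\|\sum_i\eps_iv_i\Big\|_q\ge
 \Big\|\Big(\E\Big|\sum_i\eps_iv_{i,t}\Big|\Big)_t\Big\|_{\ell_q}
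 \ge c\|s\|_{\ell_q}.
\]
The bound on $R$ follows.

\emph{Lower bound in Theorem~\ref{thm:space}.} Fix nonzero
$v_1,\dots,v_n\in E$. The function
$\psi(\sigma)=\|\sum_i\sigma_ig_iv_i\|_{L^1}$ is a norm on $\R^n$ that is
invariant under sign changes. Let $\omega=\psi(1,\dots,1)$. A supporting
functional at $(1,\dots,1)$ yields $\theta\in\R^n$ with $\sum_i\theta_i=1$ and
$\psi(\sigma)\ge\omega\ip\theta\sigma$ for all $\sigma$. Testing sign vectors
gives $\sum_i|\theta_i|\le1$, so $\theta_i\ge0$.

Discard the indices with $\theta_i=0$. This preserves \eqref{eq:support} with
the same $\omega$ and does not increase the norm of the Rademacher sum. Choose
$N$, $T$ and $\Lambda$ so that Proposition~\ref{prop:feedback} applies to the
remaining vectors. In terms of the original family, we obtain
\[
 \Gamma_{p,\lambda}(\Lambda)\ge
 c_p\frac{\|\sum_ig_iv_i\|_{L^2}}{\|\sum_i\eps_iv_i\|_{L^2}}.
\]
Now take the supremum over all families.

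\emph{Lower bound in Theorem~\ref{thm:horizon}(ii).} Let
$n=\lfloor\min\{e^q,(T/25)^{1/4}\}\rfloor$. If $n<2$, then $T$ is bounded and
$\Gamma_{p,\lambda}\ge1$ suffices. Otherwise take $\theta_i=1/n$, $N=24n^4$ and
$\Lambda=I$. The $v_i$ are unit vectors at distinct times, so
$\|\sum_i\eps_iv_i\|_q=n^{1/q}\le e$. Averaging $\sigma$ over permutations shows
that \eqref{eq:support} holds with
$\omega=\psi(1,\dots,1)\ge\E\max_i|g_i|\ge c\sqrt{\log n}$.
Proposition~\ref{prop:feedback} gives the claim.
\end{proof}

\subsection{Linear Monge couplings and approximate formulas}\label{sec:monge}

Let $\lambda=0$ and $a=b=0$. Define
\[
 \mathcal M\coloneqq\min_Q\|\Lambda(L-MQ)Z\|_{L^p},
\]
where $Q$ ranges over block diagonal orthogonal matrices. For the Euclidean norm
and $p=2$ one has $\mathcal M=\AW$; this is the Procrustes form of the closed
formula \cite{ABGHP26,GW26}. For every $\Lambda$ and $p$,
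\begin{equation}\label{eq:procrustes}
 \AW^\Lambda_{p,0}(\mu,\nu)\le\mathcal M
 \le2\,\Gamma_{p,0}(\Lambda)\,\AW^\Lambda_{p,0}(\mu,\nu).
\end{equation}
The first inequality is clear. For the second, consider $\pi_P$ and a blockwise
polar decomposition $P=HQ^\top$ with $H\ge0$. Then
\[
 (L-MP^\top)+(LP-M)Q=(L-MQ)(I+H).
\]
Moreover, $(L-MP^\top)Z=\E[X-Y|Z]$ and $(LP-M)Z'=\E[X-Y|Z']$, and $(I+H)^{-1}$
is a contraction. Hence
$\|\Lambda(L-MQ)Z\|_{L^p}\le2\|\Lambda(X-Y)\|_{L^p}$, which proves
\eqref{eq:procrustes}.

For example, take $d=1$ and the cost $\sum_t|x_t-y_t|$. The adapted
$1$-Wasserstein distance between centered non-degenerate Gaussians then agrees,
up to absolute constant factors, with
\[
 \min_{s\in\{-1,1\}^T}\ \sum_{r=1}^T\Big(\sum_{t\le r}(L_{rt}-s_tM_{rt})^2\Big)^{1/2}.
\]

\section{Proof of Theorem~\ref{thm:replace}}\label{sec:proof}

We need four lemmas. The first treats a single time step. Its proof contains a
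comparison between the Hausdorff distance of two ellipsoids and the distance of
their matrices, of the kind obtained by Goffin--Hoffman \cite{GH83}.

\begin{lemma}\label{lem:onestep}
Let $L,M$ be nonzero matrices of the same size with $d$ columns. Let $(Z,Z')$ be
a coupling of $\gamma_d$ with itself with mutual information $J<\infty$, and put
$D=LZ-MZ'$. There is a Gaussian coupling $(\tilde Z,\tilde Z')$ of $\gamma_d$
with itself, with mutual information $dJ$, such that
$G=L\tilde Z-M\tilde Z'$ satisfies
\begin{equation}\label{eq:onestep}
 \|\ip yG\|_{L^2}\le\kappa\,\|\ip yD\|_{L^1}\quad\text{for all }y,
 \qquad\kappa\coloneqq11(2d)^{5/2}.
\end{equation}
It can be chosen as a measurable function of the law of $(Z,Z')$.
\end{lemma}

\begin{proof}
We work in the span of the columns of $L$ and $M$, which has dimension
$k\le2d$. Since $(Z,Z')$ has a density, $y\mapsto\E|\ip yD|$ is a norm on the
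dual of this space. By John's theorem we may identify the space with $\R^k$ so
that
\[
 k^{-1/2}|y|\le\E|\ip yD|\le|y|.
\]
Put $A=(LL^\top)^{1/2}$ and $B=(MM^\top)^{1/2}$. Since
$|Ay|=\sqrt{\pi/2}\,\E|\ip y{LZ}|$, and likewise for $B$, we have
$\big||Ay|-|By|\big|\le2|y|$.

Let $U=A-B$ and $V=A+B$, and take an orthonormal basis $(e_i)$ in which $V$ is
diagonal. Fix $i,j$ and let $\beta=\max\{V_{ii},V_{jj}\}$. Every unit vector $y$
in the span of $e_i,e_j$ satisfies
\[
 |y^\top(A^2-B^2)y|\le2(|Ay|+|By|)\le2(|Vy|+|Uy|)\le2(\beta+\|U\|_\op).
\]
As $(A^2-B^2)_{ij}=U_{ij}(V_{ii}+V_{jj})/2$, it follows that
$\beta|U_{ij}|\le4(\beta+\|U\|_\op)$. Also $|U_{ij}|\le\beta$, because
$-V\le U\le V$. Together these bounds give
$U_{ij}^2\le4|U_{ij}|+4\|U\|_\op\le8\|U\|_\Fr$. Summing over $i,j$ yields
$\|U\|_\Fr\le8k^2$.

The matrices $M^\top L$ and $BA$ have the same nonzero singular values.
Therefore
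\[
 \min_{Q\in O(d)}\|L-MQ\|_\Fr^2=\tr A^2+\tr B^2-2\|BA\|_*\le\|A-B\|_\Fr^2 ,
\]
and we can pick $Q\in O(d)$ with $\|L-MQ\|_\op\le8k^2$.

Next, let $y$ be a unit vector with $|M^\top y|=\|M\|_\op$. A real random
variable with first absolute moment at most $1$ has differential entropy
$h\le\log(2e)$. By data processing,
\[
 J\ge h(\ip y{MZ'})-h(\ip yD)
 \ge\log\big(\sqrt{2\pi e}\,\|M\|_\op\big)-\log(2e)\ge\log(\|M\|_\op/2).
\]
Thus $\sigma\coloneqq e^{-J}$ satisfies $\sigma\|M\|_\op\le2$. Take independent
$\tilde Z,\xi\sim\gamma_d$ and set
$\tilde Z'=\sqrt{1-\sigma^2}\,Q\tilde Z+\sigma\xi$. The mutual information is
$-d\log\sigma=dJ$. The covariance of $Q\tilde Z-\tilde Z'$ is at most
$2\sigma^2I$, so for all $y$,
\[
 \|\ip yG\|_{L^2}\le(8k^2+2\sqrt2)|y|\le(8k^2+2\sqrt2)\sqrt k\,\E|\ip yD|.
\]
The last constant is strictly below $\kappa$. Hence \eqref{eq:onestep} also
holds for some $Q$ in a fixed dense sequence in $O(d)$. Taking the first such
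$Q$ is a measurable choice, since it suffices to test rational $y$.
\end{proof}

The second lemma replaces a random covariance by one of its values. It is the
exchangeability argument for leverage scores; compare \cite{CLMMPS15}.

\begin{lemma}\label{lem:sample}
Let $(\Sigma_j,J_j)$, $j=0,\dots,32d$, be i.i.d., where $\Sigma_j$ is a positive
definite matrix of size $k\le2d$ and $J_j\ge0$ is integrable. With positive
probability,
\[
 J_0\le2\E J_0\quad\text{and}\quad
 \sP\big(\Sigma_0\le\Sigma_1+\dots+\Sigma_{32d}\,\big|\,\Sigma_0\big)\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
Let $S=\sum_{j=0}^{32d}\Sigma_j$. By symmetry,
$\E\,\tr(S^{-1}\Sigma_0)=k/(32d+1)\le1/16$. So $\tr(S^{-1}\Sigma_0)\le1/2$ with
probability at least $7/8$. On this event $\Sigma_0\le S/2$, that is,
$\Sigma_0\le S-\Sigma_0$. By Markov's inequality, the second condition of the
lemma fails with probability at most $1/4$, and the first with probability at
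most $1/2$.
\end{proof}

The third lemma shows that $n$ independent vectors with enough first moment
dominate a Gaussian, provided that noise is added with probability $e^{-n}$.

\begin{lemma}\label{lem:domination}
Let $G$ be a centered Gaussian vector with covariance of rank at most $k$. Let
$D_1,\dots,D_n$ be centered integrable vectors with
$\|\ip yG\|_{L^2}\le\|\ip y{D_l}\|_{L^1}$ for all $y$ and $l$. Let $\beta$ be
Bernoulli with mean $e^{-n}$. If all these variables are independent, then
\[
 G\preceq Ck^{3/2}\bar D+4\beta G,\qquad
 \bar D\coloneqq n^{-1/2}(D_1+\dots+D_n).
\]
\end{lemma}

\begin{proof}
Let $f$ be convex and Lipschitz. All vectors are centered, so after subtracting
an affine function we may assume $f\ge0=f(0)$. Then $f(x)\le f(sx)/s$ for
$s\ge1$. Write $G=\sum_{i\le k}\xi_iv_i$ with $\xi\sim\gamma_k$, and set
$\rho=\sqrt{3(n+k)}$.

The ratio of the densities of $\xi$ and $2\xi$ at $x$ is $2^ke^{-3|x|^2/8}$,
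which is at most $e^{-n}$ for $|x|>\rho$. Hence
\begin{equation}\label{eq:tail}
 \E\big[f(G)1_{|\xi|>\rho}\big]\le e^{-n}\E f(2G)\le\tfrac12\E f(4\beta G).
\end{equation}

For the remaining part, fix $v\in\{v_1,\dots,v_k\}$. Since
$|\ip yv|\le\E|\ip y{D_l}|$ for all $y$, the Hahn--Banach theorem provides a
function $\varphi_l$ of $D_l$ with $|\varphi_l|\le1$ and $v=\E[\varphi_lD_l]$.
Draw a sign $\eps_l$ with $\E[\eps_l|D_l]=(\varphi_l-\E\varphi_l)/2$. This sign
is fair, and $\E[D_l|\eps_l]=\eps_lv/2$. So $\eps_lv\preceq2D_l$, and
\begin{equation}\label{eq:signs}
 \bar\eps\,v\preceq2\bar D,\qquad
 \bar\eps\coloneqq n^{-1/2}(\eps_1+\dots+\eps_n),
\end{equation}
where the signs are independent.

We use the standard binomial lower bound (see e.g.\ \cite{MS90}): there is an
absolute $c_0\in(0,1)$ such that $\sP(\bar\eps>u)\ge c_0e^{-u^2/c_0}$ for
$0\le u\le c_0\sqrt n$. Put $K=3\sqrt k/c_0$. Since $\rho\le\sqrt{6nk}$,
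\[
 \sP(\xi_1>u)\le e^{-u^2/2}\le c_0^{-1}\sP(K\bar\eps>u)
 \qquad\text{for }0\le u\le\rho .
\]
The functions $u\mapsto f(\pm kuv)$ are non-decreasing on $[0,\infty)$ and
vanish at $0$. Integrating the tail bound against them and using
\eqref{eq:signs} gives
\[
 \E\big[f(k\xi_1v)1_{|\xi_1|\le\rho}\big]\le c_0^{-1}\E f(kK\bar\eps\,v)
 \le c_0^{-1}\E f(2kK\bar D)\le\tfrac12\E f(Ck^{3/2}\bar D).
\]
By convexity, $f(G)\le k^{-1}\sum_if(k\xi_iv_i)$. Thus
$\E[f(G)1_{|\xi|\le\rho}]$ obeys the same bound. Adding \eqref{eq:tail}, we get
\[
 \E f(G)\le\tfrac12\E f(Ck^{3/2}\bar D)+\tfrac12\E f(4\beta G).
\]
By Jensen's inequality, each expectation on the right is at most
$\E f(Ck^{3/2}\bar D+4\beta G)$.
\end{proof}

The last lemma controls the added noise. It is a quantitative form of a
principle going back to Maurey--Pisier \cite{MP76}: in finite cotype, a rarely
selected part of a random series is small. For a finite-dimensional normed space
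$F\ne\{0\}$, let $m(F)$ be the least integer $m$ such that
\[
 \|W_1+\dots+W_m\|_{L^2}\ge8\|W_1\|_{L^2}
\]
for all i.i.d.\ symmetric square-integrable vectors $W_j$ in $F$.

\begin{lemma}\label{lem:rare}
Let $m=m(F)$.
\begin{enumerate}[label=(\roman*)]
\item We have $8\le m\le\min\{64\dim F,\ \exp(CR(F)^2)\}$.
\item Let $G_1,\dots,G_T$ be independent centered Gaussians in $F$. Let
$\chi\in\{0,1\}^T$ be a random vector independent of them, with
$\sP(\chi_t=1)\le m^{-5}$ for all $t$. Then
\[
 \Big\|\sum_t\chi_tG_t\Big\|_{L^2}\le\frac1{16}\Big\|\sum_tG_t\Big\|_{L^2}.
\]
The coordinates of $\chi$ may be dependent.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The triangle inequality gives $m\ge8$. John's theorem gives
$\|\sum_{j\le r}W_j\|_{L^2}\ge\sqrt{r/\dim F}\,\|W_1\|_{L^2}$, so
$m\le64\dim F$. Finally, by symmetry and by Jensen's inequality conditionally on
the $g_j$,
\[
 R(F)\Big\|\sum_{j\le r}W_j\Big\|_{L^2}\ge\Big\|\sum_{j\le r}g_jW_j\Big\|_{L^2}
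 \ge\big\|\max_{j\le r}|g_j|\big\|_{L^2}\|W_1\|_{L^2}
 \ge c\sqrt{\log r}\,\|W_1\|_{L^2}.
\]
This gives the last bound.

(ii) Normalize $\|\sum_tG_t\|_{L^2}=1$. For integers $l\ge1$, let $\phi_l$ be
the supremum of $\|\sum_t\chi_tG_t\|_{L^2}$ over all $\chi$ independent of
$(G_t)$ with $\max_t\sP(\chi_t=1)\le m^{-l}$. Jensen's inequality gives
$\phi_l\le1$, and the triangle inequality gives $\phi_l\le Tm^{-l/2}$. So
$\phi^*\coloneqq\sup_l2^l\phi_l$ is finite.

Let $\chi$ be admissible for $\phi_{l+1}$. Take $m$ independent copies
$(\chi^j,G^j)$ of $(\chi,(G_t)_t)$, and put $W_j=\sum_t\chi^j_tG^j_t$ and
$n_t=\sum_j\chi^j_t$. Conditionally on the $\chi^j$, the sum $\sum_jW_j$ has
the same law as
\[
 \sum_{r=1}^m\ \sum_t1_{n_t\ge r}\,G^r_t .
\]
Moreover, $\sP(n_t\ge r)\le\binom mr m^{-(l+1)r}\le m^{-lr}$. The $W_j$ are
i.i.d.\ and symmetric, so the definition of $m$ yields
\[
 8\phi_{l+1}\le\sum_{r\ge1}\phi_{lr}\le\phi^*\sum_{r\ge1}2^{-lr}\le2^{1-l}\phi^* .
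\]
Thus $2^{l+1}\phi_{l+1}\le\phi^*/2$ for every $l\ge1$. This forces
$\phi^*=2\phi_1\le2$, and hence $\phi_5\le1/16$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:replace}]
Under $\pi$ we have $\|\Lambda(a-b)\|\le\E\|\Lambda(X-Y)\|$, and centering at
most doubles the right-hand side. So we may assume $a=b=0$. We may also assume
that $\pi$ has finite relative entropy. Otherwise, apply the result to
$\pi^\eta$ and let $\eta\to0$ along a sequence for which the resulting
contractions $P$ converge.

\medskip\noindent\emph{Step 1: Choice of $\tilde\pi$.}
Let $L^t,M^t\in\R^{dT\times d}$ be the $t$-th block columns of $L,M$. Then
\[
 X-Y=\sum_{t=1}^TD_t,\qquad D_t=L^tZ_t-M^tZ'_t .
\]
By bi-causality, $D_t$ is centered given the past. Let $J_t$ be the mutual
information of the conditional law of $(Z_t,Z'_t)$ given the past. The chain
rule gives $\sum_t\E J_t=\DKL(\pi|\mu\otimes\nu)$.

Apply Lemma~\ref{lem:onestep} to this conditional law and to $L^t,M^t$. We
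obtain a one-step Gaussian coupling that depends measurably on the past. Let
$\Sigma_t$ be the covariance of the associated vector $G$. The coupling has a
density, so $\Sigma_t$ is positive definite on the span of the columns of $L^t$
and $M^t$. This span is deterministic and has dimension at most $2d$.

By Lemma~\ref{lem:sample}, for each $t$ we can fix a value of the past at which
the one-step Gaussian coupling has two properties. Its mutual information is at
most $2d\,\E J_t$, and its covariance $\bar\Sigma_t$ satisfies
\begin{equation}\label{eq:good}
 \sP\big(\bar\Sigma_t\le\Sigma^1_t+\dots+\Sigma^{32d}_t\big)\ge\tfrac12
\end{equation}
for independent copies $\Sigma^j_t$ of $\Sigma_t$. Let $\tilde\pi$ couple the
innovations by the product of these fixed one-step couplings. It is Gaussian and
bi-causal, satisfies the entropy bound, and does not depend on $\Lambda$. Under
$\tilde\pi$, the difference of the paths has the law of $\mathbf G=\sum_tG_t$,
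where the $G_t\sim\mathcal N(0,\bar\Sigma_t)$ are independent.

\medskip\noindent\emph{Step 2: A dominating martingale.}
Fix $\Lambda\neq0$. Let $F\subset E$ be its range and $n=\lceil6\log m(F)\rceil$.
Take $256dn$ independent copies of $(X,Y)\sim\pi$, indexed by $j$, and split
them into $8n$ groups of size $32d$. Independently of these, take the $G_t$ and
independent Bernoulli variables $\beta_t$ of mean $e^{-n}$. Let $\F_t$ be
generated by all these processes up to time $t$.

Call a group $\mathcal I$ \emph{good at time $t$} if
$\bar\Sigma_t\le\sum_{j\in\mathcal I}\Sigma_t^j$. This event belongs to
$\F_{t-1}$. Given $\F_{t-1}$, the $D^j_t$ are independent and centered. So for a
good group, \eqref{eq:onestep} and Jensen's inequality give
\begin{equation}\label{eq:group}
\begin{split}
 \|\ip y{G_t}\|_{L^2}
 &\le\kappa\sqrt{32d}\,\max_{j\in\mathcal I}\E\big[|\ip y{D^j_t}|\,\big|\,\F_{t-1}\big]\\
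 &\le\kappa\sqrt{32d}\;
 \E\Big[\Big|\sum_{j\in\mathcal I}\ip y{D^j_t}\Big|\,\Big|\,\F_{t-1}\Big].
\end{split}
\end{equation}

Set $\chi_t=\beta_t$ if at least $n$ groups are good at time $t$, and $\chi_t=1$
otherwise. By \eqref{eq:good} and Hoeffding's inequality,
\[
 \sP(\chi_t=1)\le e^{-n}+e^{-9n/4}\le m(F)^{-5}.
\]
The vector $\chi$ is independent of $(G_t)_t$. With $C$ large enough, define
\[
 \Delta_t\coloneqq Cd^{9/2}n^{-1/2}\sum_jD^j_t+4\chi_tG_t .
\]
We claim that the conditional law of $\Delta_t$ given $\F_{t-1}$ dominates $G_t$
in convex order. If at least $n$ groups are good, apply
Lemma~\ref{lem:domination} to $n$ of their sums, scaled as in \eqref{eq:group}.
The other groups add an independent centered term, which preserves the
domination. If fewer groups are good, then $\Delta_t$ is $4G_t$ plus an
independent centered term, and the claim is immediate.

\medskip\noindent\emph{Step 3: Summation over time.}
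We use a discrete form of Hajek's comparison argument \cite{Haj85}. The
functions $f_t(x)=\E\|\Lambda(x+\sum_{s>t}G_s)\|$ are convex and Lipschitz, and
$f_{t-1}(x)=\E f_t(x+G_t)$. By Step~2, $\E f_t(\sum_{s\le t}\Delta_s)$ is
non-decreasing in $t$. Comparing $t=0$ with $t=T$ gives
\[
 \|\Lambda\mathbf G\|_{L^1}\le\Big\|\sum_t\Lambda\Delta_t\Big\|_{L^1}
 \le Cd^{11/2}\sqrt n\,\|\Lambda(X-Y)\|_{L^1}
 +4\Big\|\sum_t\chi_t\Lambda G_t\Big\|_{L^2}.
\]
The left-hand side is at least $\frac12\|\Lambda\mathbf G\|_{L^2}$. By
Lemma~\ref{lem:rare}(ii), the last term is at most
$\frac14\|\Lambda\mathbf G\|_{L^2}$. Therefore
\[
 \|\Lambda\mathbf G\|_{L^2}\le Cd^{11/2}\sqrt{\log m(F)}\,\|\Lambda(X-Y)\|_{L^1}.
\]
Since $R(F)\le R(E)$ and $\dim F\le dT$, Lemma~\ref{lem:rare}(i) gives
$\log m(F)\le Cd\min\{R(E)^2,\log(2T)\}$. This completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

We now construct the processes behind Proposition~\ref{prop:feedback}. The
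vector of errors has Gaussian coordinates of constant average size under every
Gaussian bi-causal coupling, while feedback keeps its largest coordinate of
constant size. Throughout, $\theta$ and $N$ are as in the proposition, and
$\theta_*=\min_i\theta_i$.

\begin{example}[Two choices at each step]\label{ex:two}
Let $u_i=e_i/\sqrt{N\theta_i}\in\R^n$. A \emph{schedule} is a sequence of pairs
$(i_t,j_t)\in\{1,\dots,n\}^2$, $t\le N$. Put
\[
 \ell_t=\tfrac12(u_{j_t}+u_{i_t}),\qquad\ell'_t=\tfrac12(u_{j_t}-u_{i_t}).
\]
For a bi-causal coupling $(Z,Z')$ of two real Gaussian white noises, define
$S_0=0$ and
\begin{equation}\label{eq:S}
 S_t-S_{t-1}=\ell_tZ_t-\ell'_tZ'_t
 =\frac{Z_t+Z'_t}2\,u_{i_t}+\frac{Z_t-Z'_t}2\,u_{j_t}.
\end{equation}
The \emph{feedback coupling} sets $Z'_t=Z_t$ if
$|S_{t-1,i_t}|\le|S_{t-1,j_t}|$, and $Z'_t=-Z_t$ otherwise. It is bi-causal and
of Monge type. Of the two coordinates offered, it moves only the one of smaller
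absolute value. Its transition kernels commute with sign changes of the
coordinates, so the law of $S_N$ is invariant under such changes.
\end{example}

\begin{lemma}\label{lem:schedule}
For every $p\in[1,\infty)$ there is a schedule with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Under the feedback coupling, $\big\|\max_i|S_{N,i}|\big\|_{L^p}\le C_p$.
\item Under every Gaussian bi-causal coupling, the coordinates of $S_N$ are
independent centered Gaussians whose standard deviations satisfy
$\sum_i\theta_i\sigma_i\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $p\ge4$.

\medskip\noindent\emph{Step 1: The barrier.} For $x\in\R^n$, define
\[
 \Phi(x)=\min_{r>\|x\|_\infty}
 \Big\{r+\sum_i\theta_i\Big(\frac1{r-x_i}+\frac1{r+x_i}\Big)\Big\}.
\]
The expression in braces is jointly convex, so $\Phi$ is convex. Shifting $r$
shows that $\Phi$ is $1$-Lipschitz for $\|\cdot\|_\infty$. Also
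$\Phi(x)\ge\|x\|_\infty$ and $\Phi(0)=2\sqrt2$.

Fix $x$ and its minimizer $r$, and put $w_i=(r-|x_i|)^{-1}$. The first-order
condition in $r$ implies
\begin{equation}\label{eq:weights}
 \sum_i\theta_iw_i^2\le1 .
\end{equation}
Write $\delta_i(h)=\Phi(x+he_i)-\Phi(x)$. If $|h|\le\sqrt{\theta_i}/2$, then
$|h|w_i\le1/2$, and we can use the same $r$ at $x\pm he_i$. For $s\ge1/w_i$,
\[
 \frac1{s-|h|}-\frac1s\le2|h|w_i^2,\qquad
 \frac1{s-h}+\frac1{s+h}-\frac2s\le\frac83h^2w_i^3 .
\]
Together with $\delta_i(h)\ge-\delta_i(-h)$, which holds by convexity, this
gives
\[
 |\delta_i(h)|\le2\theta_i|h|w_i^2,\qquad
 \delta_i(h)+\delta_i(-h)\le6\theta_ih^2w_i^3 .
\]
If $|h|>\sqrt{\theta_i}/2$, the Lipschitz bound gives
$|\delta_i(h)|\le8\theta_i^{-3/2}h^4$ and $\delta_i(h)^2\le4\theta_i^{-1}h^4$.
Now let $h\sim\mathcal N(0,1/(N\theta_i))$. Since $N\ge24\theta_*^{-4}$,
\begin{equation}\label{eq:drift}
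\begin{split}
 \E\delta_i(h)&\le\frac{3w_i^3}N+\frac{24}{N^2\theta_i^{7/2}}\le\frac{3w_i^3+1}N,\\
 \E\delta_i(h)^2&\le\frac{4\theta_iw_i^4}N+\frac{12}{N^2\theta_i^3}\le\frac{4w_i^4+1}N.
\end{split}
\end{equation}

\medskip\noindent\emph{Step 2: A random schedule.}
Draw all $i_t,j_t$ independently from $\theta$, independently of $Z$, and use
the feedback coupling. The weight $w_i$ increases with $|x_i|$, so the
coordinate that moves has the smaller of the two weights. By
\eqref{eq:weights}, for $s\in\{3,4\}$,
\[
 \sum_{i,j}\theta_i\theta_j\min\{w_i,w_j\}^s
 \le\Big(\sum_i\theta_iw_i^{s/2}\Big)^2\le1 .
\]
Let $\zeta_t=\Phi(S_t)-\Phi(S_{t-1})$, and let $\mathcal H_t$ be generated by
the pairs and the noise up to time $t$. Then \eqref{eq:drift} yields
\[
 \E[\zeta_t|\mathcal H_{t-1}]\le4/N,\qquad\E[\zeta_t^2|\mathcal H_{t-1}]\le5/N .
\]
The Lipschitz bound and $p\ge4$ give
$\sum_t\E|\zeta_t|^p\le C_pN(N\theta_*)^{-p/2}\le C_p$.

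The Burkholder--Rosenthal inequality \cite[Theorem~21.1]{Bur73} states that
martingale differences $\zeta'_t$ satisfy
\[
 \E\Big|\sum_t\zeta'_t\Big|^p\le
 C_p\,\E\Big(\sum_t\E[(\zeta'_t)^2|\mathcal H_{t-1}]\Big)^{p/2}
 +C_p\sum_t\E|\zeta'_t|^p .
\]
Apply it to $\zeta'_t=\zeta_t-\E[\zeta_t|\mathcal H_{t-1}]$. Since
$\|S_N\|_\infty\le\Phi(S_N)\le2\sqrt2+4+\sum_t\zeta'_t$, we obtain
$\E\|S_N\|_\infty^p\le C_p$. By Markov's inequality, the random schedule
satisfies (i) with probability at least $3/4$.

\medskip\noindent\emph{Step 3: Gaussian couplings.}
The number of occurrences of $i$ in the schedule is binomial with parameters
$2N$ and $\theta_i$. By Chebyshev's inequality, it exceeds $4N\theta_i$ with
probability at most $1/(2N\theta_i)$. As $n\le1/\theta_*$, these probabilities
sum to at most $1/48$. We can therefore fix a schedule that satisfies (i) and in
which each $i$ occurs at most $4N\theta_i$ times.

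Under a Gaussian bi-causal coupling, the $2N$ variables $(Z_t\pm Z'_t)/2$ are
independent centered Gaussians, and the two variances at each time add up to
one. By \eqref{eq:S}, the coordinates of $S_N$ are independent, with
$\sum_i\theta_i\sigma_i^2=1$ and $\sigma_i^2\le4$. Hence
$\sum_i\theta_i\sigma_i\ge1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:feedback}]
Take the schedule from Lemma~\ref{lem:schedule}. For $z\in\R^{dT}$, let $L_0z$
be the path whose first coordinate at time $N+i$ is
$\sum_{t\le N}\ell_{t,i}z_{t,1}$ for $i\le n$, and whose other entries vanish.
Define $M_0$ in the same way from $\ell'_t$. Both matrices are strictly lower
triangular, and
\[
 \Lambda(L_0Z-M_0Z')=\sum_iS_{N,i}v_i ,
\]
where $S$ is built from the first coordinates of $Z$ and $Z'$. For $K>0$ and
$\eta\in(0,1)$, let $\mu,\nu$ be the centered non-degenerate Gaussians with
Cholesky factors $K(L_0+\eta I)$ and $K(M_0+\eta I)$. Below, the terms $O(\eta)$
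are uniform in $K$ and in the coupling.

Lemma~\ref{lem:schedule}(ii) and \eqref{eq:support} give
\[
 K^{-1}\G^\Lambda_{p,\lambda}(\mu,\nu)\ge\omega/2-O(\eta).
\]
For the unrestricted problem, use the feedback coupling on the first coordinates
up to time $N$, and couple all other innovations synchronously. Sign invariance,
the contraction principle, Lemma~\ref{lem:schedule}(i) and \eqref{eq:kahane}
give
\[
 \Big\|\sum_iS_{N,i}v_i\Big\|_{L^p}
 \le\big\|\max_i|S_{N,i}|\big\|_{L^p}\Big\|\sum_i\eps_iv_i\Big\|_{L^p}
 \le C_p\Big\|\sum_i\eps_iv_i\Big\|_{L^2}.
\]
Passing from this coupling $\pi$ to $\pi^\eta$ and using \eqref{eq:smooth}, we
find
\[
 K^{-1}\AW^\Lambda_{p,\lambda}(\mu,\nu)\le
 C_p\Big\|\sum_i\eps_iv_i\Big\|_{L^2}+O(\eta)
 +K^{-1}\big(\lambda dT\log(1/\eta)\big)^{1/p}.
\]
Let $K\to\infty$ and then $\eta\to0$.
\end{proof}

The last example shows that the marginals in a lower bound for the supremum norm
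cannot both be martingale laws.

\begin{example}[Martingale marginals]
Let $\mu,\nu$ be non-degenerate centered Gaussian martingale laws, and take
$p=2$ and the norm $\max_t|x_t|$. Given a bi-causal $\pi$, the matrix
$P=\E_\pi[ZZ'^\top]$ is a block diagonal contraction. The coupling $\pi_P$ has
the same covariance as $\pi$ and no larger relative entropy. Under $\pi_P$, the
process $X-Y$ is a martingale, so Doob's inequality gives
\[
 \E_{\pi_P}\max_t|X_t-Y_t|^2\le4\,\E_\pi|X_T-Y_T|^2\le4\,\E_\pi\max_t|X_t-Y_t|^2 .
\]
For such marginals, Gaussian couplings lose at most a factor $2$, for all $d$,
$T$ and $\lambda$.
\end{example}

\end{document}
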